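\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\greg}{\mathsf{g}_{\mathsf{reg}}}
\newcommand{\bloc}{\beta_{\mathsf{local}}}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}
\newcommand{\fronorm}[1]{\| #1 \|_{\textnormal{F}}}
\newcommand{\rank}{\textnormal{rank}}
\newcommand{\ident}[1]{\mathbf{I}_{#1}}

\title{A short proof of the equivalence between critical points for rank
constraints and low-rank factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ha, Liu, and Barber proved that if $(A,B)$ is a second-order stationary point of
a factorized objective $\f(AB^\top)$, then $AB^\top$ is a fixed point of
projected gradient descent under the rank constraint. Their argument describes
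fixed points through singular values, and treats the full-rank and
rank-deficient cases separately. We give a shorter proof of the full theorem,
which compares $AB^\top$ directly with each competing low-rank matrix. The key
observation is that the competitor can be factorized as $CD^\top$ so that
exchanging $A$ and $C$ increases the norm of $AB^\top-CD^\top$ by as little as
we wish. After one reflection, the second-order condition in the direction
$(C,D)$ becomes the inequality that defines a fixed point. The proof needs no
singular vectors, no Eckart--Young theorem, and no case analysis on the rank of
$AB^\top$.
\end{abstract}

\section{Introduction}

Let $\f:\R^{m\times n}\to\R$ be twice differentiable and let $r\geq 1$. This
paper concerns the rank-constrained problem
\begin{equation}\label{eqn:problem}
\min_{X\in\R^{m\times n}}\big\{\f(X):\rank(X)\leq r\big\}.
\end{equation}
One standard method for it is projected gradient descent (PGD), which iterates
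\begin{equation}\label{eqn:PGD}
X\leftarrow\mathcal{P}_r\big(X-\eta\nabla\f(X)\big),
\end{equation}
where $\eta>0$ is a step size and $\mathcal{P}_r$ returns a nearest matrix of
rank at most $r$ in the Frobenius norm. A second method removes the constraint
by writing $X=AB^\top$ and minimizing
\begin{equation}\label{eqn:factorized}
\g(A,B)=\f(AB^\top),\qquad A\in\R^{m\times r},\ B\in\R^{n\times r}.
\end{equation}

\citet{ha2020} connected the two methods by showing that every second-order
stationary point (SOSP) of~\eqref{eqn:factorized} gives a fixed point
of~\eqref{eqn:PGD}. Guarantees for fixed points of PGD therefore carry over to
factorized methods, and the theorem remains a tool in current work on low-rank
landscapes \citep{mcrae2026,mcraezhang2026}. Our aim is to prove it more simply.

\subsection{Comparing spectral vs direct approaches}

The original proof is spectral. It translates the fixed point property into a
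comparison between the largest singular value of $\nabla\f(X)$ and the $r$th
singular value of $X$. It then establishes that comparison by one argument when
$\rank(X)=r$ and by another when $\rank(X)<r$.

We instead verify the definition of a fixed point, one competitor $Y$ at a time.
The idea can be summarized as follows:
\begin{quote}
The fixed point condition involves the matrix $AB^\top-CD^\top$, where
$Y=CD^\top$. The second-order condition involves the matrix $CB^\top-AD^\top$.
If we choose the factor $C$ to be a mirror image of $A$, then these two matrices
are mirror images of each other, and so have the same norm.
\end{quote}
Lemma~\ref{lem:exchange} makes this precise, in a form that applies to every
$A$, whatever its rank. The entire proof is in Section~\ref{sec:proof}.

\subsection{Notation}

We write $\inner{M}{N}=\textnormal{trace}(M^\top N)$ and
$\fronorm{M}^2=\inner{M}{M}$, and $\ident{r}$ for the $r\times r$ identity. The
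Hessian $\nabla^2\g(A,B)$ is regarded as a bilinear form on pairs
$(A_1,B_1)\in\R^{m\times r}\times\R^{n\times r}$.

Two facts from linear algebra will be used. A positive definite matrix has a
symmetric positive definite square root. Every real square matrix $M$,
invertible or not, has a polar decomposition $M=OH$ with $O$ orthogonal and $H$
symmetric.\footnote{Let $O$ maximize $\inner{O}{M}$ over the orthogonal group.
Differentiating along $t\mapsto Oe^{tK}$ gives $\inner{K}{O^\top M}=0$ for every
skew-symmetric $K$, so $H=O^\top M$ is symmetric.}

\section{Main result}

As in \citet{ha2020}, the admissible step sizes at a matrix $X$ of rank at most
$r$ are governed by the local smoothness constant
\begin{equation}\label{eqn:beta}
\bloc(X)=\limsup_{\substack{Y\to X,\ Y\neq X\\ \rank(Y)\leq r}}
\frac{\f(Y)-\f(X)-\inner{\nabla\f(X)}{Y-X}}{\frac12\fronorm{Y-X}^2}.
\end{equation}

\subsection{Preliminaries: fixed points and stationary points}

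A matrix $X$ of rank at most $r$ is a \emph{fixed point} of PGD with step size
$\eta$ if no matrix of rank at most $r$ is strictly closer to
$X-\eta\nabla\f(X)$ than $X$ is. Expanding the squared distances, this says that
\begin{equation}\label{eqn:fixed}
2\eta\inner{\nabla\f(X)}{Y-X}+\fronorm{Y-X}^2\geq0
\quad\textnormal{whenever }\rank(Y)\leq r.
\end{equation}
A pair $(A,B)$ is a \emph{SOSP} of $\g$ if $\nabla\g(A,B)=0$ and
$\nabla^2\g(A,B)\succeq0$. With $X=AB^\top$, the chain rule turns the first of
these conditions into
\begin{equation}\label{eqn:first}
\nabla\f(X)B=0\quad\textnormal{and}\quad A^\top\nabla\f(X)=0.
\end{equation}

\subsection{The equivalence theorem}

The following is Theorem~1 of \citet{ha2020} (Theorem~2.3 in the journal
version).

\begin{theorem}\label{thm:main}
Let $\f$ be twice differentiable, let $A\in\R^{m\times r}$ and
$B\in\R^{n\times r}$, and put $X=AB^\top$.
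\begin{enumerate}
\item[(a)] Suppose $(A,B)$ is a SOSP of $\g$. Then $X$ is a fixed point of PGD
for every step size $\eta>0$ such that $\eta\,\bloc(X)\leq1$.
\item[(b)] Suppose $(A,B)$ is not a SOSP of $\g$. Then $X$ is not a local
minimum of~\eqref{eqn:problem}.
\end{enumerate}
\end{theorem}

\noindent When $\bloc(X)>0$, the condition in (a) is $\eta\leq1/\bloc(X)$, with
the endpoint included. Otherwise every step size is allowed.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start with the fact about matrices on which the proof rests.

\begin{lemma}[Exchanging factors]\label{lem:exchange}
Let $A\in\R^{m\times r}$, $B\in\R^{n\times r}$, and $\epsilon>0$. Every
$Y\in\R^{m\times n}$ of rank at most $r$ can be written as $Y=CD^\top$, with
$C\in\R^{m\times r}$ and $D\in\R^{n\times r}$, so that
\[
\fronorm{CB^\top-AD^\top}^2\leq\fronorm{AB^\top-CD^\top}^2+\epsilon\fronorm{B}^2.
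\]
\end{lemma}

\begin{proof}
We may assume $m\geq r$.\footnote{If $m<r$, append zero rows to $A$ and $Y$, and
afterwards delete the same rows from $C$. The deletion preserves $Y=CD^\top$ and
the right-hand side, and cannot increase the left-hand side.}
Choose $U\in\R^{m\times r}$ with orthonormal columns whose span contains the
columns of $Y$. Let $S=(A^\top A+\epsilon\ident{r})^{1/2}$, take a polar
decomposition $U^\top AS^{-1}=OH$, and set $C=UOS$. Since $C$ and $U$ have the
same column space, $Y=CD^\top$ for some $D$. Moreover,
\[
C^\top C=A^\top A+\epsilon\ident{r}
\qquad\textnormal{and}\qquad
C^\top A=SHS=A^\top C.
\]
Now expand the two norms:
\begin{align*}
\fronorm{CB^\top-AD^\top}^2
&=\inner{C^\top C}{B^\top B}+\inner{A^\top A}{D^\top D}-2\inner{C^\top A}{B^\top D},\\
\fronorm{AB^\top-CD^\top}^2
&=\inner{A^\top A}{B^\top B}+\inner{C^\top C}{D^\top D}-2\inner{A^\top C}{B^\top D}.
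\end{align*}
The first line minus the second equals
$\epsilon\fronorm{B}^2-\epsilon\fronorm{D}^2\leq\epsilon\fronorm{B}^2$.
\end{proof}

\subsubsection{Claim (a): from a SOSP to a fixed point}

Write $G=\nabla\f(X)$. Fix a direction $(A_1,B_1)$ and a number
$L>1/\eta\geq\bloc(X)$. The matrix $X_t=(A+tA_1)(B+tB_1)^\top$ has rank at most
$r$, so for small $t$, \eqref{eqn:beta} gives
\begin{align*}
\g(A+tA_1,B+tB_1)-\g(A,B)
&\leq\inner{G}{X_t-X}+\tfrac{L}{2}\fronorm{X_t-X}^2\\
&=\tfrac{t^2}{2}\Big(2\inner{G}{A_1B_1^\top}
 +L\fronorm{A_1B^\top+AB_1^\top}^2\Big)+o(t^2),
\end{align*}
where the term linear in $t$ vanishes by~\eqref{eqn:first}. At a SOSP the
left-hand side is a nonnegative multiple of $t^2$ plus $o(t^2)$. Dividing by
$t^2$, letting $t\to0$, and then letting $L\downarrow1/\eta$, we obtain
\begin{equation}\label{eqn:second}
2\eta\inner{G}{A_1B_1^\top}+\fronorm{A_1B^\top+AB_1^\top}^2\geq0
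\quad\textnormal{for all }(A_1,B_1).
\end{equation}

Let $R\in\R^{m\times m}$ be the reflection that negates the column space of $A$
and fixes its orthogonal complement, so that $RA=-A$. Since $A^\top G=0$, we
have $RG=G$ and $\inner{G}{X}=0$. Given $Y$ of rank at most $r$ and
$\epsilon>0$, write $Y=CD^\top$ as in Lemma~\ref{lem:exchange}, and
apply~\eqref{eqn:second} with $(A_1,B_1)=(RC,D)$:
\begin{equation}\label{eqn:chain}
\begin{aligned}
0&\leq2\eta\inner{G}{RY}+\fronorm{R(CB^\top-AD^\top)}^2\\
&=2\eta\inner{G}{Y-X}+\fronorm{CB^\top-AD^\top}^2\\
&\leq2\eta\inner{G}{Y-X}+\fronorm{Y-X}^2+\epsilon\fronorm{B}^2.
\end{aligned}
\end{equation}
The last line does not involve $C$ or $D$, and letting $\epsilon\to0$
gives~\eqref{eqn:fixed}.

\subsubsection{Claim (b): from a local minimum to a SOSP}

The map $(A',B')\mapsto A'B'^\top$ is continuous and its values have rank at
most $r$. Hence, if $X$ is a local minimum of~\eqref{eqn:problem}, then $(A,B)$
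is an unconstrained local minimum of the twice differentiable function $\g$, and
is therefore a SOSP.\qed

\subsection{Comparison to related work}

\paragraph{The original proof.}
\citet{ha2020} prove claim (a) with four ingredients:
\begin{itemize}
\item A formula for $\nabla^2\g$ in terms of $\nabla^2\f$, and a separate lemma
bounding $\nabla^2\f$ by $\bloc$ along tangent directions.
\item A description of the fixed points of PGD by singular values and singular
vectors, which rests on the theorem of \citet{eckart1936}.
\item For $\rank(X)=r$, a test direction built from the top singular vectors of
$\nabla\f(X)$ and the $r$th singular vectors of $X$.
\item For $\rank(X)<r$, a different family of test directions built from a null
vector of $A$ or $B$, adapted from \citet{bhojanapalli2018}.
\end{itemize}
The first ingredient amounts to inequality~\eqref{eqn:second}, which is thus
due to them; we only read it off from the definition of $\bloc$ without passing
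through $\nabla^2\f$. The main simplification is that Lemma~\ref{lem:exchange}
and the three lines~\eqref{eqn:chain} replace all of the other three
ingredients. In particular, we never need to know how $\mathcal{P}_r$ is
computed.

\paragraph{Extensions and special cases.}
\citet{levin2023} give a quantitative version of the passage from SOSPs to
stationary points of~\eqref{eqn:problem}. \citet{zhang2021} treat positive
semidefinite problems and approximate SOSPs, again by comparing $\nabla\f(X)$
with the $r$th singular value of $X$. \citet[Lemma~2.1]{mcrae2026} reduces SOSPs
to balanced ones, meaning $A^\top A=B^\top B$, by splitting into the same two
cases and quoting \citet{ha2020} for the rank-deficient one.

For $\f(X)=\frac12\fronorm{X-Z}^2$ and $\eta=1$, claim (a) says that every SOSP
of the matrix factorization loss is a global minimum. This goes back to
\citet{baldi1989}; see also \citet{valavi2020}. \citet[Theorem~4.3]{josz2026}
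report an elementary proof of this special case that also yields the
Eckart--Young theorem. We have not compared their argument with ours in detail,
and claim no priority for avoiding that theorem in the quadratic case. None of
these results is used above.

\paragraph{Aligned factorizations.}
Building a test direction from a factorization of a competing matrix, aligned by
a polar decomposition, is a familiar technique
\citep{bhojanapalli2016,ge2017}. There the competitor's factors are only
rotated, and the resulting norm comparisons lose a constant. For example,
\citet[Lemma~2.3]{mcrae2026} assumes balanced factors and has the constant
$\sqrt5+2$. Lemma~\ref{lem:exchange} also rescales the competitor's factors, so
that $C^\top C$ matches $A^\top A$. This gives the constant $1$ needed to reach
$\eta=1/\bloc(X)$, with no balance assumption.

The geometry behind the lemma is the classical fact that two subspaces of equal
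dimension are exchanged by a reflection \citep{davis1958}. Indeed, if $A$ has
full column rank, the construction works with $\epsilon=0$ and gives
$(C+A)^\top(C-A)=0$. A reflection that fixes the columns of $C+A$ and negates
those of $C-A$ then exchanges $A$ and $C$, and so carries $AB^\top-CD^\top$ to
$CB^\top-AD^\top$. The role of $\epsilon$ is to let $C$ have rank $r$ even when
$A$ does not. We are not aware of an earlier appearance of
Lemma~\ref{lem:exchange} or of the argument~\eqref{eqn:chain}.

\section{Application to regularized factorizations}

\citet[Lemma~3]{ha2020} extend their theorem to the penalized objective
\[
\greg(A,B)=\g(A,B)+\frac{\lambda}{2}\fronorm{A^\top A-B^\top B}^2,
\qquad\lambda>0.
\]
This extension is not part of Theorem~\ref{thm:main}, but it follows from
Lemma~\ref{lem:exchange} in the same way. The details are in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:reg}
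Theorem~\ref{thm:main}(a) remains true for SOSPs of $\greg$. In addition, each
local minimum of~\eqref{eqn:problem} equals $AB^\top$ for some SOSP $(A,B)$ of
$\greg$.
\end{lemma}

\section{Discussion}

The proof shows why a local condition on $\g$ certifies that $X$ solves a global
projection problem. Every feasible $Y$, however far from $X$, supplies
directions at $(A,B)$ along which the second-order condition implies the fixed
point inequality for that same $Y$.

We have considered only exact stationary points, for which the length of the
test direction plays no role. The factor $D$ can be large when $A$ is close to
rank deficient. A version of the argument for approximate SOSPs would need to
control its size, and we do not pursue that here.

\appendix

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $(A,B)$ be a SOSP of $\greg$, and write $X=AB^\top$, $G=\nabla\f(X)$, and
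$\Delta=A^\top A-B^\top B$. We first check the known fact that $\Delta=0$. The
first-order conditions are
\[
GB+2\lambda A\Delta=0\qquad\textnormal{and}\qquad G^\top A-2\lambda B\Delta=0.
\]
Take the inner product of the first with $A\Delta$ and of the second with
$B\Delta$, and subtract. The terms containing $G$ cancel, leaving
$\fronorm{A\Delta}^2+\fronorm{B\Delta}^2=0$. Hence $\Delta^2=0$, and $\Delta=0$
because $\Delta$ is symmetric. In particular, \eqref{eqn:first} holds.

If $A^\top A_1=0$ and $B^\top B_1=0$, the penalty at $(A+tA_1,B+tB_1)$ is
$\mathcal{O}(t^4)$, so the derivation of~\eqref{eqn:second} remains valid for
such directions. Let $P$ and $Q$ be the orthogonal projections onto the
orthogonal complements of the column spaces of $A$ and $B$, respectively. Given
$Y$ of rank at most $r$ and $\epsilon>0$, write $Y=CD^\top$ as in
Lemma~\ref{lem:exchange}, put $T=CB^\top-AD^\top$, and take
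$(A_1,B_1)=(PC,QD)$. By~\eqref{eqn:first},
\[
\inner{G}{A_1B_1^\top}=\inner{PGQ}{Y}=\inner{G}{Y-X}.
\]
Also $A_1B^\top+AB_1^\top=PT-(\ident{m}-P)TQ$, and the two terms on the right
are orthogonal, so
\[
\fronorm{A_1B^\top+AB_1^\top}^2
\leq\fronorm{PT}^2+\fronorm{(\ident{m}-P)T}^2=\fronorm{T}^2.
\]
Thus the second line of~\eqref{eqn:chain} is nonnegative, and~\eqref{eqn:fixed}
follows as before.

Finally, let $X$ be a local minimum of~\eqref{eqn:problem}, with compact
singular value decomposition $X=U\Sigma V^\top$. Set $A=U\Sigma^{1/2}$ and
$B=V\Sigma^{1/2}$, padded with zero columns to have $r$ columns each. Then
$(A,B)$ is a local minimum of $\g$ at which the nonnegative penalty vanishes. It
is therefore a local minimum of $\greg$, and hence a SOSP.
\end{proof}

\end{document}
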